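# Kernel Gradient Descent with Decreasing Bandwidth Overfits at the Minimax Rate Above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel gradient descent with decreasing bandwidth, KGD-D, shrinks the bandwidth whenever the training $R^2$ grows more slowly than a prescribed speed $v$. Allerbo (2023) proposed the method together with a generalization bound, but that bound never falls below the noise level. For the Gaussian kernel in any fixed dimension, we replace it with matching upper and lower bounds. The behavior of the method changes at $v^*=2\operatorname{Var}(\varepsilon)/\operatorname{Var}(y)$. For $v>v^*$, a single run interpolates the data and attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for every smoothness $\beta>0$, without logarithmic factors or validation data. For $v<v^*$, the interpolant is inconsistent. Any $v>2$ thus gives an optimal method that needs no tuning. We also determine the exponent of the worst-case risk as a function of the minimum allowed bandwidth, which proves that the risk descends, ascends, and descends again.

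## 1 Introduction

A model overfits benignly if it interpolates noisy observations and still converges to the true function. In fixed dimension, interpolation with a standard kernel is typically not benign, even with a tuned bandwidth. Allerbo (2023) observed that this appears to change when the bandwidth is decreased *during* gradient descent. In experiments, the resulting method, KGD-D, interpolates, predicts well, and exhibits double descent in the minimum allowed bandwidth $\sigma_m$.

The main theorem of that paper bounds the error of the corresponding gradient flow by

$$
\mathbb E|\hat f(x^*,t)-f(x^*)|\le\Big(e^{-t\,\overline{s_{\min}}(t)}+\overline{\Delta k_2}(x^*,t)\int_0^te^{-\tau\,\overline{s_{\min}}(\tau)}d\tau\Big)\frac{\|y\|_2}{\sqrt n}+C .
$$

Here $\overline{s_{\min}}$ and $\overline{\Delta k_2}$ are averages over the training path, and $C=\frac1n\sum_i|f(x^*)-f(x_i)|+\mathbb E|\varepsilon|$. Since $C\ge\mathbb E|\varepsilon|$, the bound cannot show consistency. Being an upper bound, it cannot show that the error has a peak either.

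In this paper, we settle both questions for the Gaussian kernel. We analyze the discrete-time algorithm with its data-dependent bandwidth rule. The rule compares $r^\top K_\sigma r$, where $r$ is the residual, with a threshold. If the residual is pure noise, this quantity is close to $n\operatorname{Var}(\varepsilon)$ at all small bandwidths. A threshold above that level makes the algorithm leave each bandwidth before it starts fitting noise. A threshold below it forces the algorithm to fit noise at bandwidths wide enough to affect new data.

Our **main contributions** are:

- We prove a *minimax optimal generalization bound* for KGD-D when $v>v^*$. It holds for all degrees of smoothness, and all the way to interpolation (Theorem 1).
- We prove that the interpolant is *inconsistent* when $v<v^*$, so that the threshold is sharp (Theorem 2).
- We determine the *double descent curve* in $\sigma_m$, with upper and lower bounds whose exponents match (Theorem 3).

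The proofs are in Appendix A.

## 2 Related Work

**Benign overfitting in fixed dimension**: Rakhlin and Zhai (2019), Buchholz (2022), and Haas et al. (2023) proved inconsistency of interpolation with Sobolev-type kernels. Medvedev et al. (2024) reached the same conclusion for the Gaussian kernel with any bandwidth, under a universality ansatz. On the positive side, Belkin et al. (2019) obtained minimax interpolants for known smoothness $\beta\le2$. Two later results are the closest to ours.

Haas et al. (2023) add a narrow spike to a Sobolev kernel. They obtain the optimal rate up to a factor $\log^2n$, with a kernel smoother than the target and a suitably tuned spike height. Chhor et al. (2022) aggregate singular local polynomial estimators, and obtain the exact rate adaptively over Hölder classes with $\beta\le\beta_{\max}$. Their construction splits the sample and takes $\beta_{\max}$ as an input. Theorem 1 has no logarithmic loss, no upper limit on the smoothness, and no sample splitting, and it covers the larger Besov classes. As Chhor et al. point out, any estimator can be made to interpolate by adding spikes by hand. Our results concern what one run of an existing training algorithm does by itself.

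**Gaussian kernel regression**: Eberts and Steinwart (2013) and Hamm and Steinwart (2021) obtained nearly optimal rates with a bandwidth and ridge penalty chosen on validation data. Lin and Reimherr (2025) obtained optimal rates with a fixed bandwidth and suitably chosen regularization. These estimators do not interpolate. Fitting residuals with successively narrower kernels is classical for noiseless data (Floater and Iske, 1996; Wendland, 2010). Our Lemma 3 is a sampling inequality in the tradition of Narcowich et al. (2005) and Rieger and Zwicknagl (2010), and follows their use of local polynomial approximation.

**Discrepancy principles**: At each bandwidth, the rule of KGD-D is a smoothed discrepancy principle. For a fixed operator or kernel, such rules have been studied by Blanchard and Mathé (2012), Stankewitz (2020), Celisse and Wahl (2021), and Nguyen and Mücke (2026). The latter obtain adaptivity for targets in the kernel's Hilbert space, using the noise variance and effective dimensions. It is well known that the error of gradient descent decreases while the discrepancy exceeds the noise level (see Hanke et al., 1995), and Lemma 2(a) is a version of this fact. The difficulty here is to obtain a rate through a data-dependent sequence of kernel matrices that do not commute.

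## 3 Kernel Gradient Descent with Decreasing Bandwidth

### 3.1 Notation and Assumptions

We observe $n\ge2$ iid pairs $(x_i,y_i)$ with $y_i=f(x_i)+\varepsilon_i$. The noise is independent of the covariates, centered, and sub-Gaussian, with variance $s^2>0$.

The law $P$ of $x_i$ has a density that is bounded above and away from zero on a bounded open set $\Omega\subset\mathbb R^d$, and that vanishes elsewhere. We assume that $|\Omega\cap B(z,\sigma)|\ge c_\Omega\sigma^d$ for all $z\in\Omega$ and $\sigma\le1$, which is true for convex and for Lipschitz domains. The density need not be continuous.

We write $\tilde g(\omega)=\int g(x)e^{-i\omega^\top x}dx$ for the Fourier transform, and $\Pi_{>W}$ for the projection on the frequencies $|\omega|>W$. For some $\beta,L>0$, the true function belongs to

$$
\mathcal B_\beta(L)=\big\{f\in L^2(\mathbb R^d):\ \|f\|_\infty\le L,\ \ \|\Pi_{>W}f\|_{L^2}\le L(1+W)^{-\beta}\text{ for all }W\ge0\big\}.
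$$

This is a ball in $B^\beta_{2,\infty}\cap L^\infty$. For large enough $L$, it contains any given bounded Sobolev function, or compactly supported Hölder function, of smoothness $\beta$. For Gaussian noise, every estimator has worst-case mean squared error at least $cn^{-2\beta/(2\beta+d)}$ over a Hölder ball of functions supported in a cube in $\Omega$ (Stone, 1982). The same is therefore true over $\mathcal B_\beta(L)$.

We let $\|\cdot\|_P$ and $\|\cdot\|_n$ denote the $L^2$ norms under $P$ and under the empirical distribution $P_n$, and we write $g(X)=(g(x_i))_{i\le n}$. The kernel is $k_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$, with kernel matrix $K_\sigma$ and reproducing kernel Hilbert space $H_\sigma$ on $\mathbb R^d$. Finally, $\|r\|_K^2=r^\top Kr$.

### 3.2 The KGD-D Algorithm

The parameters are a speed $v>0$, a minimum bandwidth $\sigma_m\in(0,1]$, and a learning rate $\Delta\in(0,1/n]$. Start from the sample mean, $\hat f_0\equiv\bar y$, and from the bandwidth $\sigma=\max(\sigma_{\rm init},\sigma_m)$, where $\sigma_{\rm init}=\max_{i,i'}|x_i-x_{i'}|$. Let

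$$
r_j=y-\hat f_j(X),\qquad \Lambda^2=\tfrac v2\|r_0\|_2^2 .
$$

Iteration $j=0,1,\dots$ has two parts.

1. While $\sigma>\sigma_m$ and $\|r_j\|_{K_\sigma}<\Lambda$, replace $\sigma$ by $\max(\sigma_m,\sigma/(1+\Delta))$. Call the result $\sigma_j$.
2. Take the gradient step

$$
\hat f_{j+1}=\hat f_j+g_j,\qquad g_j=\Delta\sum_{i=1}^n r_{j,i}\,k_{\sigma_j}(\cdot,x_i). \tag{1}
$$

Training times $t$ are multiples of $\Delta$, and $\hat f(t):=\hat f_{t/\Delta}$.

The test in part 1 is the condition $\partial_tR^2_{\rm tr}<v$. The procedure is thus Algorithm 1 of Allerbo (2023), with that paper's centering and initial bandwidth. We clip the bandwidth at $\sigma_m$ and index the output by the training time. The restriction on $\Delta$ is, up to a constant, the stability condition at $\sigma_{\rm init}$, since $\|K_{\sigma_{\rm init}}\|\ge n/\sqrt e$. All results remain true if the factor $1+\Delta$ is replaced by any factor in $(1,2]$.

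We call the steps with $\sigma_j>\sigma_m$ the *adaptive phase*, and the remaining steps the *final phase*. The adaptive phase lasts for a time of at most $2/v$ (see Appendix A.1).

### 3.3 Generalization Properties of KGD-D

Define the critical speed

$$
v^*:=\frac{2s^2}{\operatorname{Var}(y_1)}=2(1-R_f^2)\le2, \tag{2}
$$

where $R_f^2$ is the population $R^2$ of the true function.

**Theorem 1.** *Let $f\in\mathcal B_\beta(L)$, and assume that $v\ge(1+\kappa)v^*$ for some $\kappa>0$.*

*(a) If $\sigma_m\le n^{-1/(2\beta+d)}$, then for every $t\ge2/v$,*

$$
\mathbb E\|\hat f(t)-f\|_P^2\le C\Big(n^{-\frac{2\beta}{2\beta+d}}+t\,n\,\sigma_m^d\Big). \tag{3}
$$

*(b) Almost surely, $\hat f(\infty)=\lim_{t\to\infty}\hat f(t)$ exists and interpolates the data. If $\sigma_m\le n^{-3/d}$, then with probability at least $1-C/n$,*

$$
\sup_{2/v\le t\le\infty}\|\hat f(t)-f\|_P^2\le Cn^{-\frac{2\beta}{2\beta+d}} .
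$$

*The constant $C$ depends only on $P$, $\Omega$, the noise distribution, $\beta$, $L$, $v$, and $\kappa$.*

**Remark 1.** Since $v^*\le2$, the choice $v=3$, $\sigma_m=n^{-3/d}$, $\Delta=1/n$ satisfies the assumptions for every $\beta$, $L$, and noise level.

The two terms in Equation 3 come from the two phases.

- The first term is the error at the end of the adaptive phase. It is the minimax rate.
- The second term is the cost of fitting the remaining residuals with $n$ bumps of volume $\sigma_m^d$.

The main work lies in the first term, which we state separately. An event holds *with overwhelming probability*, w.o.p., if its complement has probability $O(n^{-k})$ for every $k$.

**Proposition 1.** *Let $f$ and $v$ be as in Theorem 1, and let $\sigma_m\le n^{-\alpha}$ for a fixed $\alpha>0$. Let $F$ be the estimate at the end of the adaptive phase, and let $h=\max(\sigma_m,n^{-1/(2\beta+d)})$. Then, w.o.p.,*

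$$
\|F-f\|_n+\|F-f\|_P\le Ch^\beta .
$$

Neither the term $n\sigma_m^d$ nor the condition on $v$ can be removed.

**Theorem 2.** *Fix $f\in\mathcal B_\beta(L)$, $v>0$, and $t_1>t_0:=2/v+2(1+L^2/s^2)$. There are $a\in(0,1]$ and $c>0$ such that, for all large $n$, all $t\in[t_0,t_1]$, and all $\sigma_m\le an^{-1/d}$, each of the following holds with probability at least $1/2$.*

*(a) $\|\hat f(t)-f\|_P^2\ge c\,n\sigma_m^d$.*

*(b) If $v<v^*$, then $\|\hat f(t)-f\|_P^2\ge c$. If in addition $\sigma_m\le n^{-3/d}$, this holds simultaneously for all $t\in[2/v,\infty]$.*

**Remark 2.** Allerbo (2023) recommends $v=0.1$. With this value, the interpolant is minimax optimal if $R_f^2>0.95$, and inconsistent if $R_f^2<0.95$. The sine example of that paper has $v^*=0.08/0.54\approx0.148$, and thus lies on the inconsistent side. This is a statement about large $n$, and does not contradict the good performance reported for small samples.

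### 3.4 Double Descent in Minimum Bandwidth

We now keep the training time bounded and vary the model complexity through $\sigma_m$.

**Theorem 3.** *Assume that the noise is Gaussian, that $v>2$, and that $t\in[t_0,t_1]$. Let $\sigma_m=an^{-\gamma}$, where $\gamma>0$ is fixed and $a>0$ is a sufficiently small constant. Then*

$$
\sup_{f\in\mathcal B_\beta(L)}\mathbb E\|\hat f(t)-f\|_P^2=n^{-\mathcal E(\gamma)+o(1)},
$$

*where*

$$
\mathcal E(\gamma)=\begin{cases}\min\big(2\beta\gamma,\ 1-d\gamma\big),&\gamma\le1/d,\\[2pt] \min\big(d\gamma-1,\ \frac{2\beta}{2\beta+d}\big),&\gamma\ge1/d.\end{cases}
$$

*At $\gamma=1/d$, the risk is bounded away from zero.*

With $\gamma_1=\frac1{2\beta+d}$ and $\gamma_2=\frac2d-\gamma_1$, we obtain the following regimes, up to factors $n^{o(1)}$.

- **First descent**, $\gamma\le\gamma_1$. The risk is $\sigma_m^{2\beta}$, and it reaches the minimax rate at $\gamma_1$.
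- **Ascent**, $\gamma_1\le\gamma\le1/d$. The risk is $1/(n\sigma_m^d)$. It peaks when $\sigma_m$ is comparable to the spacing of the data.
- **Second descent**, $1/d\le\gamma\le\gamma_2$. The risk is $n\sigma_m^d$.
- **Benign overfitting**, $\gamma\ge\gamma_2$. The risk is back at the minimax rate, and stays there.

## 4 Conclusions

For the Gaussian kernel, we showed that KGD-D overfits benignly, at the minimax rate for every smoothness, when its speed parameter exceeds twice the unexplained fraction of the variance. Below that value, it is inconsistent. We also proved that its risk has a double descent in the minimum bandwidth.

The bound of Allerbo (2023) is pointwise and applies to arbitrary kernels and schedules. Our bounds concern the integrated error, and use both the Gaussian kernel and the specific bandwidth rule. Other kernels, and the critical case $v=v^*$, remain open.

## Appendix A: Proofs

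### A.1 Conventions and Basic Bounds

The constants $c$ and $C$ may change from line to line, but never depend on $n$, $\Delta$, or $\sigma_m$. We may assume that $n$ is large. A deterministic scale $b$ is *admissible* if $n^{\alpha-1/d}\le b\le n^{-\alpha}$ for some fixed $\alpha>0$.

By Bernstein's inequality, $\|\varepsilon\|_2^2/n$ and $\|r_0\|_2^2/n$ are, w.o.p., within any fixed distance of $s^2$ and $\operatorname{Var}(y_1)$. For admissible $b$, we also have $\sigma_{\rm init}>b$ w.o.p., since otherwise all points lie within distance $b$ of $x_1$.

**Norms.** For $g\in H_\sigma$, let

$$
N_\sigma(g)^2:=(2\pi)^{-d}\int|\tilde g(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega=(2\pi)^{d/2}\sigma^d\|g\|_{H_\sigma}^2. \tag{4}
$$

Then $\|g\|_{L^2}\le N_\tau(g)\le N_\sigma(g)$ for $\tau\le\sigma$. Fix an integer $A\ge4\beta+1+d/2$, and define the seminorm

$$
|u|_\sigma:=\inf\sum_i(\sigma/\tau_i)^AN_{\tau_i}(u_i),
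$$

where the infimum is over all finite decompositions

$$
u=\text{constant}+\sum_iu_i,\qquad u_i\in H_{\tau_i},\quad\tau_i\ge\sigma. \tag{5}
$$

**The training path.** We disregard the case $r_0=0$, in which all steps vanish. Since $\Delta\|K_\sigma\|\le1$,

$$
\|r_{j+1}\|_2^2\le\|r_j\|_2^2-\Delta\|r_j\|^2_{K_{\sigma_j}},
$$

and hence $\sum_j\Delta\|r_j\|^2_{K_{\sigma_j}}\le\|r_0\|_2^2$. In the adaptive phase, $\|r_j\|_{K_{\sigma_j}}\ge\Lambda$, so this phase lasts for a time of at most $2/v$. Since $\|g_j\|_{H_{\sigma_j}}=\Delta\|r_j\|_{K_{\sigma_j}}$, the Cauchy–Schwarz inequality gives

$$
\sum_{j<t/\Delta}\|g_j\|_{H_{\sigma_j}}\le\sqrt t\,\|r_0\|_2 . \tag{6}
$$

In particular, $\|\hat f(t)\|_\infty\le|\bar y|+\sqrt t\|r_0\|_2$. For bounded $t$, the complement of an event of overwhelming probability thus contributes $O(n^{-k})$ to the risk, for every $k$.

In the final phase, $\|r_j\|_{K_{\sigma_m}}$ is non-increasing. As $\operatorname{Var}(y_1)\le s^2+L^2$, for $t\ge t_0$ we get, w.o.p.,

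$$
\|r_{t/\Delta}\|^2_{K_{\sigma_m}}\le\frac{\|r_0\|_2^2}{t-2/v}\le\frac23s^2n. \tag{7}
$$

The algorithm visits the bandwidths $\max(\sigma_m,\sigma_{\rm init}(1+\Delta)^{-l})$, $l\ge0$, which depend only on $X$. The steps taken at one of them, possibly none, form a *stage*. For $t\ge2/v$, we write

$$
F_b:=\bar y+\sum_{j<t/\Delta:\ \sigma_j>b}g_j ,
$$

so that $F=F_{\sigma_m}$.

**Smoothing the true function.** Fix a smooth, even function $m$ with values in $[0,1]$ that equals 1 for $|\omega|\le1/2$ and 0 for $|\omega|\ge1$. Define $f_b$ by $\tilde f_b(\omega)=m(b\omega)\tilde f(\omega)$. Then $\|f_b\|_\infty\le C$. For $b\ge n^{-1/(2\beta+d)}$ and $\sigma\le b$,

$$
\|f-f_b\|_{L^2}\le Cb^\beta,\qquad\|f-f_b\|_n\le Cb^\beta\ \text{ w.o.p.},\qquad|f_b|_\sigma\le Cb^\beta. \tag{8}
$$

The first bound follows from the definition of $\mathcal B_\beta(L)$. The second follows from Bernstein's inequality, since $nb^{2\beta}\ge n^{d/(2\beta+d)}$. For the third, write

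$$
f_b=\sum_{i=0}^{I-1}(f_{2^ib}-f_{2^{i+1}b})+f_{2^Ib}.
$$

The $i$th term has $N_{2^ib}\le C(2^ib)^\beta$, and the last has $N_{2^Ib}\le C$. Now use $A>\beta$, and let $I\to\infty$.

### A.2 Proof of Theorem 1

By Proposition 1 and the observation following Equation 6, $\|F-f\|_P^2\le Cn^{-2\beta/(2\beta+d)}$, both w.o.p. and in expectation. By Equations 4 and 6,

$$
\|\hat f(t)-F\|_P^2\le C\sigma_m^d\|\hat f(t)-F\|^2_{H_{\sigma_m}}\le C\sigma_m^d\,t\,\|r_0\|_2^2 .
$$

Since $\mathbb E\|r_0\|_2^2\le Cn$, this proves (a).

For (b), let $K=K_{\sigma_m}$, which is almost surely positive definite, and let $r=y-F(X)$. After $l$ steps of the final phase,

$$
\hat f(t)-F=\sum_i(K^{-1}Sr)_i\,k_{\sigma_m}(\cdot,x_i),\qquad S=I-(I-\Delta K)^l. \tag{9}
$$

As $S\to I$, the limit exists and interpolates. Furthermore,

$$
\mathbb E\|K-I\|\le\sum_{i\ne i'}\mathbb EK_{ii'}\le Cn^2\sigma_m^d\le C/n .
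$$

Thus $K\succeq I/2$ with probability at least $1-C/n$. In that case $\|\hat f(t)-F\|^2_{H_{\sigma_m}}=r^\top S^2K^{-1}r\le2\|r_0\|_2^2$. Hence, for any value of $v$, with probability at least $1-C/n$,

$$
\sup_{2/v\le t\le\infty}\|\hat f(t)-F\|_P^2\le Cn\sigma_m^d\le Cn^{-2}. \tag{10}
$$

This proves (b). ∎

### A.3 Proof of Proposition 1

We use Lemmas 1–4, which are stated and proved after this proof. Let $\delta(b)=(nb^d)^{-1/2}$, and note that $n^{-1/2}\le\delta(b)\le b^\beta$ for $h\le b\le1$. All scales in $[h,\sqrt h]$ are admissible. We apply Equation 8 and the lemmas at $O(\log n)$ deterministic scales, and work on the intersection of the corresponding events.

**Step 1: The error bounds the remaining path length.** We have $(1+\kappa/2)s^2n\le\Lambda^2\le Cn$. By Lemma 1, there is thus a fixed $\rho<1$ such that

$$
\|\varepsilon\|_{K_\sigma}\le\rho\Lambda\quad\text{and}\quad\Delta\|K_\sigma\|\le1-\rho\qquad\text{for all }\sigma\le\sqrt h .
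$$

Lemma 2 therefore applies to every stage with bandwidth in $(\sigma_m,\sqrt h]$. Define

$$
\ell_j=\frac{\|g_j\|_{H_{\sigma_j}}}{\sqrt n},\qquad E(b)=\begin{cases}\|f-F_b\|_n^2,&\sigma_m\le b\le\sqrt h,\\1,&b>\sqrt h.\end{cases}
$$

By Equation 4, $\delta(\sigma_j)N_{\sigma_j}(g_j)=(2\pi)^{d/4}\ell_j$. Since $\|r_j\|_2\le\|r_0\|_2$, we have $E(b)\le C$. By Lemma 2(a), $E$ is non-decreasing on $[\sigma_m,\sqrt h]$. Moreover,

$$
\sum_{j:\ \sigma_m<\sigma_j\le b}\ell_j\le CE(b)\qquad\text{for all }b\ge\sigma_m. \tag{11}
$$

For $b\le\sqrt h$, this follows by summing Lemma 2(a) over the steps. For $b>\sqrt h$, it follows from Equation 6.

**Step 2: A recursion with an arbitrarily small coefficient.** We show that for each fixed $\eta_0>0$, and all $b\in[4h,\sqrt h]$ of the form $2^lh$,

$$
E(b/4)\le\eta_0D(b)+C_{\eta_0}b^{2\beta},\qquad D(b):=\sum_{i\ge0}2^{-(4\beta+1)i}E(2^ib). \tag{12}
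$$

Fix $\eta\in(0,1)$ and an integer $J\ge1$, and let $\lambda=2^{-1/J}$. In this step, constants without subscripts do not depend on $\eta$ or $J$.

The intervals $(\lambda^{i+1}b,\lambda^ib]$, $0\le i<J$, partition $(b/2,b]$. By Equation 11, for one of them, say $(\lambda\sigma,\sigma]$, the steps with bandwidth in that interval satisfy $\sum\ell_j\le CE(b)/J$. Since $\delta(b)\le\delta(\sigma_j)$ for these steps,

$$
\delta(b)N_{\lambda\sigma}(F_{\lambda\sigma}-F_\sigma)\le CE(b)/J. \tag{13}
$$

Let $u=f_b-F_\sigma$. By Equation 8, $\|u\|_n\le E(b)^{1/2}+Cb^\beta$, and

$$
\delta(b)|u|_\sigma\le Cb^{2\beta}+C\sum_{j:\ \sigma_j>\sigma}(\sigma/\sigma_j)^{A-d/2}\ell_j\le Cb^{2\beta}+CD(b). \tag{14}
$$

For the last inequality, we applied Equation 11 to the group $\sigma_j\le b$, and to each group $2^{i-1}b<\sigma_j\le2^ib$, $i\ge1$.

Let $\chi$ be the cutoff of Lemma 4 for $\sigma$, $\eta$, and $\lambda$, and let $g=\chi u-(F_{\lambda\sigma}-F_\sigma)$. Then

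$$
f-F_{\lambda\sigma}-g=(f-f_b)+(1-\chi)u .
$$

Let $\tau$ be the largest visited bandwidth that is at most $\lambda\sigma$. Since $\sigma_{\rm init}>\sqrt h$, and consecutive bandwidths differ by a factor of at most 2, we have $\tau>\lambda\sigma/2\ge b/4\ge\sigma_m$. The stage at $\tau$ starts from $F_{\lambda\sigma}$, and $\|g\|_{H_\tau}/\sqrt n\le C\delta(b)N_{\lambda\sigma}(g)$. Applying Lemma 2(b) to this stage, and Lemma 2(a) to the later ones, gives

$$
E(b/4)\le C\Big(\|f-f_b\|_n^2+\eta^2\|u\|_n^2+\delta(b)N_{\lambda\sigma}(g)+\frac1n\Big).
$$

By Lemma 4 and Equations 13 and 14,

$$
\delta(b)N_{\lambda\sigma}(g)\le C\eta\big(b^{2\beta}+D(b)\big)+C_{\eta,J}\,b^\beta\|u\|_n+CE(b)/J .
$$

We now use $E(b)\le D(b)$ and $C_{\eta,J}b^\beta E(b)^{1/2}\le\eta E(b)+C'_{\eta,J}b^{2\beta}$, and obtain

$$
E(b/4)\le C(\eta+1/J)D(b)+C''_{\eta,J}b^{2\beta}.
$$

Choosing $\eta$ small and $J$ large proves Equation 12.

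**Step 3: Solving the recursion.** Let $z_i=2^{-4\beta i}E(2^ih)$ and $z=\sup_{i\ge0}z_i$, which is finite. If $2^{i+2}h>\sqrt h$, then $z_i\le C2^{-4\beta i}\le Ch^{2\beta}$. Otherwise, Equation 12 with $b=2^{i+2}h$ gives

$$
z_i\le2^{8\beta+1}\eta_0z+Ch^{2\beta}.
$$

With $\eta_0=2^{-8\beta-2}$, we get $z\le z/2+Ch^{2\beta}$. Hence

$$
\|F-f\|_n^2=E(\sigma_m)\le E(h)\le Ch^{2\beta}.
$$

**Step 4: The out-of-sample error.** By Equations 4 and 6, $N_h(f_h-F_h+\bar y)\le C\sqrt n$. Lemma 3(b) and Equation 8 therefore give $\|F_h-f\|_P\le Ch^\beta$. If $h=\sigma_m$, we are done. Otherwise $\delta(h)=h^\beta$, and by Equation 11,

$$
\|F-F_h\|_{L^2}\le\sum_{j:\ \sigma_m<\sigma_j\le h}N_{\sigma_j}(g_j)\le\frac{CE(h)}{\delta(h)}\le Ch^\beta. \qquad\blacksquare
$$

**Lemma 1.** *Let $b$ be admissible, and fix $\xi>0$. Then, w.o.p., $\|\varepsilon\|^2_{K_b}\ge(1-\xi)s^2n$, and simultaneously for all $\sigma\le b$,*

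$$
\|K_\sigma\|\le Cnb^d,\qquad\|\varepsilon\|^2_{K_\sigma}\le(1+\xi)s^2n .
$$

*Proof.* The norm $\|K_\sigma\|$ is at most the largest row sum of $K_b$. Given $x_i$, the off-diagonal entries in row $i$ are independent, lie in $[0,1]$, and have mean at most $Cb^d$. Bernstein's inequality gives the bound on $\|K_\sigma\|$. Since $\operatorname{Tr}K_\sigma=n$, it follows that $\|K_\sigma\|_F^2\le Cn^2b^d$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a fixed matrix $K$,

$$
\mathbb P\big(|\varepsilon^\top K\varepsilon-s^2\operatorname{Tr}K|>x\big)\le2\exp\big(-c\min(x^2/\|K\|_F^2,\ x/\|K\|)\big).
$$

Choose $\xi'>0$ with $(1+\xi')^{d+1}\le1+\xi$. Apply the inequality conditionally on $X$, with $x=\xi's^2n$, at the $O(n)$ bandwidths $b(1+\xi')^{-l}$ down to the first one below $e^{-n}$. Each failure probability is at most $2\exp(-cb^{-d})$. This proves the claims on the grid.

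For $\sigma'\le\sigma$, the Fourier transforms of the kernels satisfy $\tilde k_\sigma\le(\sigma/\sigma')^d\tilde k_{\sigma'}$, so that $K_\sigma\preceq(\sigma/\sigma')^dK_{\sigma'}$. This covers the bandwidths between grid points. Finally, for all $\sigma\le e^{-n}$, we have $\|K_\sigma-I\|\le\sum_{i\ne i'}k_{e^{-n}}(x_i,x_{i'})$. This sum has expectation at most $Cn^2e^{-nd}$, so Markov's inequality covers the remaining bandwidths. ∎

**Lemma 2.** *Consider a stage with bandwidth $\sigma>\sigma_m$, and let $K=K_\sigma$. Assume that $\|\varepsilon\|_K\le\rho\Lambda$ and $\Delta\|K\|\le1-\rho$, where $0<\rho<1$. Let $e_j=(f-\hat f_j)(X)$.*

*(a) Every step of the stage satisfies $\|e_j\|_2^2-\|e_{j+1}\|_2^2\ge(1-\rho)\Lambda\|g_j\|_{H_\sigma}$.*

*(b) Let $e$ and $e'$ be the error vectors at the start and at the end of the stage. For every $g\in H_\sigma$,*

$$
\|e'\|_2^2\le2\|e-g(X)\|_2^2+32\big(\Lambda\|g\|_{H_\sigma}+\Delta\Lambda^2\big).
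$$

*Proof.* (a) We have $e_j=r_j-\varepsilon$ and $\|r_j\|_K\ge\Lambda$, so that $e_j^\top Kr_j\ge(1-\rho)\|r_j\|_K^2$. Since $e_{j+1}=e_j-\Delta Kr_j$,

$$
\|e_j\|_2^2-\|e_{j+1}\|_2^2=2\Delta e_j^\top Kr_j-\Delta^2\|Kr_j\|_2^2\ge(1-\rho)\Delta\|r_j\|_K^2\ge(1-\rho)\Lambda\|g_j\|_{H_\sigma}.
$$

(b) Write $g(X)=K^{1/2}w$ with $\|w\|_2\le\|g\|_{H_\sigma}$. Choose a multiple $\theta$ of $\Delta$ with

$$
\|g\|_{H_\sigma}/\Lambda<\theta\le\|g\|_{H_\sigma}/\Lambda+\Delta .
$$

Then $\|w\|_2/\sqrt\theta\le\Lambda\sqrt\theta$. After $l$ steps of the stage, the error is

$$
(I-\Delta K)^l(e-g(X))+(I-\Delta K)^lK^{1/2}w-\big(I-(I-\Delta K)^l\big)\varepsilon .
$$

The first term has norm at most $\|e-g(X)\|_2$. If $l\Delta\le\theta$, then $(1-(1-\Delta\mu)^l)^2\le\theta\mu$ for every eigenvalue $\mu$ of $K$, so the third term has norm at most $\Lambda\sqrt\theta$.

Suppose first that the stage has at least $\theta/\Delta$ steps, and take $l=\theta/\Delta$. Since $\sqrt\mu\,e^{-\theta\mu}\le\theta^{-1/2}$, the second term has norm at most $\Lambda\sqrt\theta$. By (a), later steps do not increase the error.

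If the stage is shorter, take $l$ to be its length, and let $\Pi$ be the spectral projection of $K$ on $[0,1/\theta]$. The projection of the second term has norm at most $\|w\|_2/\sqrt\theta$, so $\|\Pi e'\|_2\le\|e-g(X)\|_2+2\Lambda\sqrt\theta$. The stage ends with $\|e'+\varepsilon\|_K<\Lambda$, so

$$
\|(I-\Pi)e'\|_2\le\sqrt\theta\,\|e'\|_K\le2\Lambda\sqrt\theta .
$$

In both cases $\|e'\|_2\le\|e-g(X)\|_2+4\Lambda\sqrt\theta$, and squaring gives the claim. ∎

For the next lemma, fix a maximal $\sigma$-separated subset $Z$ of $\Omega$. The balls $B(z,\sigma)$, $z\in Z$, cover $\Omega$ with bounded overlap. For $R\ge1$, let

$$
[u]_R^2:=\sigma^d\sum_{z\in Z}\ \sup_{B(z,R\sigma)}u^2 .
$$

**Lemma 3.** *Let $Q,Q'\in\{P,P_n\}$.*

*(a) Let $\sigma$ be admissible, and fix an integer $q\ge1$. Then, w.o.p., for all $R\ge1$ and all $u$ as in Equation 5, we have $\|u\|_{Q'}\le C[u]_1$ and*

$$
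[u]_R\le(C_0R)^{3dq}\Big(\|u\|_Q+\frac1{\sqrt{q!}}\sum_i(\sigma/\tau_i)^qN_{\tau_i}(u_i)\Big),
$$

*where $C_0$ depends on neither $q$ nor $R$.*

*(b) Let $\tau$ be admissible. Then, w.o.p., for all $u=\text{constant}+g$ with $g\in H_\tau$,*

$$
\|u\|_{Q'}\le C\|u\|_Q+n^{-2}N_\tau(g).
$$

*Proof.* In the proof of (a), constants without subscripts do not depend on $q$ or $R$.

*Polynomials.* The inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_V|p|\le(4d|V|/|U|)^q\sup_U|p|
$$

for a polynomial $p$ of degree at most $q$, a convex body $V\subset\mathbb R^d$, and a measurable set $U\subset V$ of positive measure. Let $B=B(z,\sigma)$ and $V=B(z,R\sigma)$. Let $U$ be the subset of $\Omega\cap B$ on which $p^2$ is at most twice its Lebesgue average over $\Omega\cap B$. Then $|U|\ge c_\Omega\sigma^d/2$. For $Q=P$, we thus get

$$
\sigma^d\sup_{B(z,R\sigma)}p^2\le(CR)^{2dq}\int_Bp^2dQ. \tag{15}
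$$

Take a basis of these polynomials that is orthonormal in $L^2(P|_B)$. By Equation 15, the product of two basis elements and $1_B$ has supremum and variance at most $C_q\sigma^{-d}$. By Bernstein's inequality, applied entrywise, the empirical Gram matrix lies between $I/2$ and $2I$, except with probability $C_q\exp(-c_qn\sigma^d)$. Since $|Z|\le Cn$, it follows that, w.o.p., for all $z$, Equation 15 holds also for $Q=P_n$, and $P_n(B)\le C\sigma^d$. The latter gives $\|u\|_{Q'}\le C[u]_1$.

*Taylor remainders.* Every $g\in H_\tau$ can be written as $g=G_\tau*w$, where $G_\tau(x)=(\pi\tau^2)^{-d/2}e^{-|x|^2/\tau^2}$ and $\|w\|_{L^2}=N_\tau(g)$. Cramér's inequality for Hermite polynomials states that

$$
\Big|\frac{d^q}{dx^q}e^{-x^2}\Big|\le2\sqrt{2^qq!}\,e^{-x^2/2}.
$$

Together with the Cauchy–Schwarz inequality, it gives, for the derivative in any unit direction $e$,

$$
|\partial_e^qg(x)|^2\le C2^qq!\,\tau^{-2q}\int\tau^{-d}e^{-|x-x'|^2/(2\tau^2)}w(x')^2dx' .
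$$

The balls $B(z,\sigma/2)$ are disjoint. Hence, for $\tau\ge\sigma$ and any $x'$,

$$
\sigma^d\sum_{z\in Z}\sup_{x\in B(z,R\sigma)}\tau^{-d}e^{-|x-x'|^2/(2\tau^2)}\le C\int\tau^{-d}e^{-(|x|-2R\tau)_+^2/(2\tau^2)}dx\le CR^d .
$$

Let $p_z$ be the Taylor polynomial of $u$ at $z$, of degree $q-1$. On $B(z,R\sigma)$, the remainder is at most $(R\sigma)^q/q!$ times the largest directional derivative of order $q$. By Minkowski's inequality over the $u_i$,

$$
T:=\Big(\sigma^d\sum_z\sup_{B(z,R\sigma)}(u-p_z)^2\Big)^{1/2}\le\frac{C^qR^{q+d/2}}{\sqrt{q!}}\sum_i(\sigma/\tau_i)^qN_{\tau_i}(u_i).
$$

Applying Equation 15 to each $p_z$, and using the bounded overlap and $Q(B)\le C\sigma^d$, we obtain

$$
[u]_R\le T+(CR)^{dq}(\|u\|_Q+T).
$$

Since $dq+q+d/2\le3dq$, this proves (a).

For (b), let $\tau$ be admissible with exponent $\alpha$. Apply (a) with $R=1$, the admissible scale $\sigma=\tau n^{-\alpha/2}$, and $q\ge6/\alpha$. ∎

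The last lemma supplies the small coefficient in Equation 12. Any fixed decrease of the bandwidth shrinks the norm of a function by an arbitrarily large factor, up to its size on the data. For this to be true, the part of the function that lies far from $\Omega$ must first be removed.

**Lemma 4.** *Fix $\eta,\lambda\in(0,1)$, and let $\sigma$ be admissible. There is a function $\chi$ with $1-\eta\le\chi\le1$ on $\Omega$ such that, w.o.p., for all $u$ as in Equation 5,*

$$
N_{\lambda\sigma}(\chi u)\le\eta|u|_\sigma+C_{\eta,\lambda}\|u\|_n .
$$

*Proof.* Let $\Omega_R=\{x:\operatorname{dist}(x,\Omega)<R\sigma\}$. Let $\phi$ be a Schwartz probability density whose Fourier transform is supported in the unit ball. For instance, take the normalized square of a real Schwartz function with frequencies $|\omega|\le1/2$. Choose $R_0$ with $\int_{|x|\ge R_0}\phi\le\eta$, and set

$$
\chi=1_{\Omega_{R_0}}*\sigma^{-d}\phi(\cdot/\sigma).
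$$

Then $0\le\chi\le1$, and $\chi\ge1-\eta$ on $\Omega$. Moreover, $\chi$ belongs to $L^2$ and has frequencies $|\omega|\le1/\sigma$. For all $k$ and $R\ge1$, we have $\chi\le C_{k,\eta}R^{-k}$ outside $\Omega_R$.

Fix a decomposition of $u$, and let $U=\sum_i(\sigma/\tau_i)^AN_{\tau_i}(u_i)$.

*High frequencies.* Let $W\ge1$ satisfy $(W-1)^2\ge2A$, so that $x^Ae^{-(W-1)^2x^2/4}$ is decreasing for $x\ge1$. Multiplication by $\chi$ shifts frequencies by at most $1/\sigma$, and the constant in $u$ contributes no frequencies above $1/\sigma$. Thus

$$
\|\Pi_{>W/\sigma}(\chi u)\|_{L^2}\le\sum_i\|\Pi_{>(W-1)/\sigma}u_i\|_{L^2}\le\sum_ie^{-\frac{(W-1)^2\tau_i^2}{4\sigma^2}}N_{\tau_i}(u_i)\le e^{-\frac{(W-1)^2}4}U .
$$

Splitting the frequencies into shells gives, for large integers $W_0$,

$$
N_{\lambda\sigma}(\chi u)\le e^{W_0^2/4}\|\chi u\|_{L^2}+U\sum_{W\ge W_0}e^{\left(\lambda^2(W+1)^2-(W-1)^2\right)/4}. \tag{16}
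$$

Since $\lambda<1$, we can fix $W_0$ so that the series is at most $\eta/2$.

*The $L^2$ norm.* Let $\eta'=\eta e^{-W_0^2/4}/4$. The balls $B(z,2R\sigma)$ cover $\Omega_R$. For fixed $q\ge A$ and all $R\ge1$, Lemma 3(a) thus gives

$$
\|u\|_{L^2(\Omega_R)}\le(C_1R)^{4dq}\big(\|u\|_n+U/\sqrt{q!}\big), \tag{17}
$$

where $C_1$ depends on neither $q$ nor $R$.

We first use Equation 17 with $q=A$ on the shells $\Omega_{2^{i+1}R}\setminus\Omega_{2^iR}$, $i\ge0$, together with the decay of $\chi$ for $k=4dA+1$. This gives

$$
\|\chi u\|_{L^2(\mathbb R^d\setminus\Omega_R)}\le C_\eta R^{-1}(\|u\|_n+U).
$$

Fix $R$ so that $C_\eta R^{-1}\le\eta'$. We then use Equation 17 on $\Omega_R$, with $q$ so large that $(C_1R)^{4dq}/\sqrt{q!}\le\eta'$. Altogether,

$$
\|\chi u\|_{L^2}\le2\eta'U+C_{\eta,\lambda}\|u\|_n .
$$

Insert this into Equation 16, and take the infimum over decompositions. ∎

### A.4 Proof of Theorem 2

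Let $b=\sigma_m$ in case (a), and $b=an^{-1/d}$ in case (b). We show that $\|\hat f(t)-f\|_P^2\ge cnb^d$ with probability at least $0.7-o(1)$. The last claim of (b) then follows from Equation 10.

Let $b_i=2^{-i}b$ for $1\le i\le M$, where the constant $M$ is chosen after $a$. We work on the event $\sigma_{\rm init}>b$, which depends only on $X$ and has probability tending to one.

**Step 1: The estimate correlates with the noise.** Let $\tau_i$ be the smallest visited bandwidth above $b_i$. It depends only on $X$, and $\tau_i\le\max(\sigma_m,2b_i)\le b$. Let $r^{(i)}=y-F_{b_i}(X)$. There is a fixed $\rho<1$ such that, w.o.p.,

$$
\|r^{(i)}\|_{K_{\tau_i}}\le\rho s\sqrt n\qquad\text{for all }i.
$$

If $\tau_i=\sigma_m$, this is Equation 7. Otherwise we are in case (b), and $r^{(i)}$ is the residual at the end of the stage at $\tau_i$. The left side is then less than $\Lambda$, and $\Lambda^2/(s^2n)$ concentrates at $v/v^*<1$.

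Let $Z_i=\|(K_{\tau_i}-I)\varepsilon\|_2/\sqrt n$. Then

$$
\mathbb EZ_i^2\le s^2n\,\mathbb Ek_b(x_1,x_2)^2\le Ca^d,\qquad\|\varepsilon\|_{K_{\tau_i}}\le\|\varepsilon\|_2+\sqrt nZ_i .
$$

It follows that

$$
\varepsilon^\top r^{(i)}=\varepsilon^\top K_{\tau_i}r^{(i)}-\varepsilon^\top(K_{\tau_i}-I)r^{(i)}\le\rho s\sqrt n\,\|\varepsilon\|_2+CnZ_i .
$$

Let $c_0=(1-\rho)s^2$. Since $(F_{b_i}-f)(X)=\varepsilon-r^{(i)}$,

$$
\frac1n\varepsilon^\top(F_{b_i}-f)(X)\ge c_0-CZ_i-o_{\mathbb P}(1).
$$

By Markov's inequality, we can fix $a$, independently of $M$, so that $\frac CM\sum_iZ_i\le c_0/4$ with probability at least $0.9$.

Let $\varepsilon_l^\circ=\varepsilon_l1\{\operatorname{dist}(x_l,\Omega^c)>b\}$, and define the signed measure $\nu=\frac1n\sum_l\varepsilon^\circ_l\delta_{x_l}$. Since $\Omega$ is open and $b\to0$, we have $\|\varepsilon-\varepsilon^\circ\|_2^2/n=o_{\mathbb P}(1)$. We also have $\|F_{b_i}-f\|_n\le C$ w.o.p., and $\int(f-\bar y)d\nu=o_{\mathbb P}(1)$.

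Let $w(\sigma)=\frac1M\sum_i1\{\sigma>b_i\}$. With probability at least $0.9-o(1)$, we then have

$$
\sum_{j<t/\Delta}w(\sigma_j)\int g_jd\nu=\frac1M\sum_i\int(F_{b_i}-\bar y)d\nu\ge\frac{c_0}2. \tag{18}
$$

**Step 2: The correlation persists away from the data.** Let $\varphi$ be a smooth, even probability density supported in the unit ball, let $\varphi_b=b^{-d}\varphi(\cdot/b)$, and define

$$
\psi=\frac1M\sum_i\varphi_{b_i}*\nu .
$$

This function is supported in $\Omega$. Let $\vartheta(z)=\min(z^{1/2},z^{-1})$. For all $\sigma>0$ and $\omega\neq0$,

$$
\big|\tilde\varphi(b_i\omega)-1\{\sigma>b_i\}\big|\,(\sigma|\omega|)^{d/2}e^{-\sigma^2|\omega|^2/4}\le C\vartheta(b_i|\omega|). \tag{19}
$$

Indeed, let $z=b_i|\omega|$. If $\sigma>b_i$, the left side is at most $Cze^{-z^2/8}$. If $\sigma\le b_i$, it is at most $C\min(1,z^{-1})\min(1,z^{d/2})$.

Let $\Theta(\omega)=\sum_i\vartheta(b_i|\omega|)$. Since the $b_i$ are dyadic, $\Theta\le C$. Also $\int\Theta(\omega)|\omega|^{-d}d\omega\le CM$. By Parseval's identity, the Cauchy–Schwarz inequality, and Equations 4 and 19, for all $\sigma$ and all $g\in H_\sigma$,

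$$
\Big|\int g\psi-w(\sigma)\int g\,d\nu\Big|\le\|g\|_{H_\sigma}Y,\qquad Y^2:=\frac C{M^2}\int\Theta(\omega)^2|\tilde\nu(\omega)|^2\frac{d\omega}{|\omega|^d}.
$$

Since $\mathbb E|\tilde\nu(\omega)|^2\le s^2/n$, we have $\mathbb EY^2\le C/(nM)$. By Equation 6 and Markov's inequality,

$$
Y\sum_{j<t/\Delta}\|g_j\|_{H_{\sigma_j}}\le C\sqrt{t_1/M}
$$

with probability at least $0.9-o(1)$. Fix $M$ so that this is at most $c_0/4$. Combining this with Equation 18 and $\int(f-\bar y)\psi=o_{\mathbb P}(1)$, we get

$$
\int(\hat f(t)-f)\psi\ge c_0/5
$$

with probability at least $0.8-o(1)$.

Finally, $\mathbb E\|\psi\|_{L^2}^2\le C_M/(nb^d)$, so $\|\psi\|_{L^2}^2\le10C_M/(nb^d)$ with probability at least $0.9$. The Cauchy–Schwarz inequality on $\Omega$ now gives $\|\hat f(t)-f\|_P^2\ge cnb^d$. ∎

### A.5 Proof of Theorem 3

Since $v>2\ge v^*$, Theorem 1 and Proposition 1 hold uniformly over $\mathcal B_\beta(L)$. We take $a$ no larger than the constant of Theorem 2 for $f=0$.

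For $\gamma\ge1/d$, the upper bound is Theorem 1(a). The lower bounds are Theorem 2(a) and the minimax bound quoted in Section 3.1. Theorem 2(a) also gives the claim at $\gamma=1/d$.

From now on, let $\gamma<1/d$, so that $\sigma_m$ is admissible. Let $K=K_{\sigma_m}$, let $h$ be as in Proposition 1, and fix any $\gamma'\in(\gamma,1/d)$. By Equations 4 and 6, w.o.p.,

$$
N_{\sigma_m}(\hat f(t)-\bar y)+N_{\sigma_m}(\hat f(t)-F)\le C\sqrt n. \tag{20}
$$

**Upper bound.** The matrix $S$ in Equation 9 satisfies $S^2\preceq\min(I,tK)$, where the minimum is taken eigenvalue by eigenvalue. By Lemma 3(b), Equation 20, and Proposition 1, w.o.p.,

$$
\|\hat f(t)-F\|_P^2\le\frac Cn\big\|S\big((f-F)(X)+\varepsilon\big)\big\|_2^2+\frac1n\le Ch^{2\beta}+\frac Cn\varepsilon^\top\min(I,tK)\varepsilon .
$$

Given $X$, the quadratic form has expectation $s^2\operatorname{Tr}\min(I,tK)$.

To bound the trace, let $\|g\|_{H_{\sigma_m}}\le1$. By Equation 4 and the Cauchy–Schwarz inequality, the derivatives of $g$ of order $q$ are bounded by $C_q\sigma_m^{-q}$. For $q\ge1/(\gamma'-\gamma)$, Taylor expansion on cubes of side $n^{-\gamma'}$ therefore approximates $g$ within $C/n$, uniformly on $\Omega$.

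The vectors $g(X)$ form an ellipsoid whose squared semi-axes are the eigenvalues of $K$. By the approximation above, this ellipsoid lies within distance $C/\sqrt n$ of a subspace of dimension at most $Cn^{d\gamma'}$. Hence all but $Cn^{d\gamma'}$ eigenvalues are at most $C/n$, and $\operatorname{Tr}\min(I,tK)\le Cn^{d\gamma'}$.

The risk is thus at most $C(h^{2\beta}+n^{d\gamma'-1})$. Letting $\gamma'\downarrow\gamma$ gives the exponent $\min(2\beta\gamma,1-d\gamma)$.

**Lower bound for $\gamma_1<\gamma<1/d$.** Let $e=(f-\hat f(t))(X)=r_{t/\Delta}-\varepsilon$. By Lemma 1 and Equation 7, w.o.p., $\|e\|_K^2\ge cn$ and $\|K\|\le Cn\sigma_m^d$. Hence

$$
\|\hat f(t)-f\|_n^2\ge\frac c{n\sigma_m^d}.
$$

In this range, $h=n^{-\gamma_1}\ge\sigma_m$ and $h^{2\beta}=o(1/(n\sigma_m^d))$. Applying Lemma 3(b) to $\hat f(t)-f_h$, and using Equations 8 and 20, we obtain $\|\hat f(t)-f\|_P^2\ge c/(n\sigma_m^d)$ w.o.p.

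**Lower bound for $\gamma\le\gamma_1$.** Let $W=n^{\gamma'}$, and let $\zeta(x)=\zeta_0(x)\cos(Wx^{(1)})$, where $\zeta_0\in C_c^\infty(\Omega)$ is fixed and non-zero, and $x^{(1)}$ is the first coordinate. Then $\|\zeta\|_{L^2}^2\to\|\zeta_0\|_{L^2}^2/2$.

For a small constant $c_1$, the function $f=c_1W^{-\beta}\zeta$ belongs to $\mathcal B_\beta(L)$. To see this, bound $\|\Pi_{>W'}\zeta\|_{L^2}$ by $\|\zeta_0\|_{L^2}$ if $W'\le2W$, and by $\|\Pi_{>W'/2}\zeta_0\|_{L^2}$ otherwise.

For $|\omega|\le W/2$, we have $|\tilde\zeta(\omega)|\le C_kW^{-k}$ for every $k$. For $|\omega|>W/2$, we have $e^{-\sigma_m^2|\omega|^2/4}\le\exp(-cn^{2(\gamma'-\gamma)})$. By Equation 20, w.o.p.,

$$
\Big|\int\hat f(t)\zeta\Big|\le|\bar y|\,|\tilde\zeta(0)|+C\sqrt n\,\big\|e^{-\sigma_m^2|\omega|^2/4}\tilde\zeta\big\|_{L^2}=O(n^{-k})
$$

for every fixed $k$. Since $\int f\zeta\ge cW^{-\beta}$, the Cauchy–Schwarz inequality gives $\|\hat f(t)-f\|_P^2\ge cn^{-2\beta\gamma'}$. Letting $\gamma'\downarrow\gamma$ completes the proof. ∎
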